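# Nonlinear approximation with dictionaries. A converse from a single direct estimate

Claude

*Autonomous unpublished manuscript*

Gribonval and Nielsen proved that an $\ell^p_1$-hilbertian dictionary satisfies Jackson embeddings with rate $1/\tau-1/p$ for all $\tau<p$, and that this whole family of embeddings gives back the hilbertian property for the exponents below $p$. We show that a single embedding, with $1<\tau<p$, gives it back at the exponent $p$ itself, provided that the embedding holds uniformly over subdictionaries and that the space has cotype $p$ and nontrivial type. This applies in Hilbert spaces ($p=2$) and in $L^p$, $2\le p<\infty$, and it needs no bound on the coefficients of the approximants. Without the type assumption, at most a power of a logarithm is lost. Cotype may be replaced by a condition on the dictionary which all dyadic wavelet systems in $L^p$, $1<p<\infty$, satisfy. Examples show that uniformity and the restriction $\tau>1$ are needed, and that the cotype threshold is exact.

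*Key Words:* redundant dictionaries, $m$-term approximation, Jackson inequality, hilbertian property, cotype, restricted invertibility

## INTRODUCTION

By a **dictionary** we mean a finite or countable family $\mathcal D=\{g_k\}$ of unit vectors in a real or complex Banach space $X$. We ask what a direct estimate for $m$-term approximation reveals about $\mathcal D$.

The main result of Gribonval and Nielsen [GN02, Theorems 3.1 and 3.2] says that the $\ell^p_1$-hilbertian property is sufficient, and almost necessary, for expansions with $\ell^\tau$ coefficients to be approximable at the rate $m^{-(1/\tau-1/p)}$ for all $\tau<p$. Their converse needs $\tau$ arbitrarily close to $p$, and it misses the endpoint $p$. We remove both limitations for estimates that hold uniformly over subdictionaries, as those of [GN02] do, in spaces of cotype $p$ and nontrivial type.

In a Hilbert space the result is the following. Maurey's rate $m^{-1/2}$ for $\ell^1$ coefficients holds for every dictionary. For any one $\tau\in(1,2)$, the rate $m^{-(1/\tau-1/2)}$ holds uniformly over subdictionaries if and only if $\|\sum_{k\in I}\pm g_k\|\le C|I|^{1/2}$ for all finite $I$ and all signs.

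Section 1 fixes the notation and recalls the theorem to be improved. Section 2 states the results and reduces them to a selection principle of restricted invertibility type, which is proved in Section 3. Section 4 treats wavelet and Gabor systems and tests the hypotheses on examples. A covering estimate is proved in the appendix.

## 1. APPROXIMATION CLASSES AND HEREDITARY EMBEDDINGS

### 1.1. Approximation and smoothness classes

For a finitely supported sequence $a$, put $Ta=\sum a_kg_k$ and let $(a_k^*)$ be the nonincreasing rearrangement of $(|a_k|)$. The Lorentz quasinorm is $\|a\|_{\ell^\tau_q}=\|(k^{1/\tau-1/q}a_k^*)_k\|_q$. We write $p'$ for the conjugate exponent of $p$.

Let $\sigma_m(f)$ be the distance from $f$ to the linear combinations of at most $m$ atoms $g_k$. For $\alpha>0$, the class $\mathcal A^\alpha_q(\mathcal D)$ is defined by the finiteness of
$$\|f\|+\|(m^{\alpha-1/q}\sigma_m(f))_{m\ge1}\|_q .$$
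For the thresholding class $\mathcal T^\alpha_q(\mathcal D)$, one replaces $\sigma_m(f)$ by the error of the $m$-th partial sum of a series with distinct atoms and coefficients of nonincreasing modulus, and takes the infimum over such series. Thus $\mathcal T^\alpha_q\hookrightarrow\mathcal A^\alpha_q\hookrightarrow\mathcal A^\alpha_\infty$, and the Chebyshev class $\mathcal C^\alpha_q$ of [GN02] lies between the first two.

The smoothness class $\mathcal K^\tau_q(\mathcal D)$ consists of those $f$ which lie in the closure of $\{Ta:\|a\|_{\ell^\tau_q}\le M\}$ for some $M$. The infimum of these $M$ is $|f|_{\mathcal K^\tau_q(\mathcal D)}$.

The dictionary is **$\ell^p_1$-hilbertian** if $\|Ta\|\le C\|a\|_{\ell^p_1}$ for all $a$. We set
$$H(n):=\sup\Big\{\Big\|\sum_{k\in I}\epsilon_kg_k\Big\|:\ |I|\le n,\ \epsilon_k=\pm1\Big\}.$$

**THEOREM 1.1** ([GN02, Proposition 3.1, Theorems 3.2 and 3.1]). *Let $1<p<\infty$.*

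*(a) $\mathcal D$ is $\ell^p_1$-hilbertian if and only if $H(n)=O(n^{1/p})$.*

*(b) In that case $\mathcal K^\tau_q\hookrightarrow\mathcal T^{1/\tau-1/p}_q$ for $0<\tau<p$ and $0<q\le\infty$. The constant depends only on $\tau,q,p$ and the hilbertian constant.*

*(c) $\mathcal D$ is $\ell^\tau_1$-hilbertian for all $\tau<p$ if and only if $\mathcal K^\tau_q\hookrightarrow\mathcal A^\alpha_q$ for all $\tau<p$, all $q$ and all $\alpha<1/\tau-1/p$. Here $\mathcal A$ may be replaced by $\mathcal C$ or $\mathcal T$.*

### 1.2. Hereditary Jackson inequalities

**DEFINITION 1.1.** An embedding holds **hereditarily** if it holds for every subdictionary of $\mathcal D$, with a common constant.

Hilbertian constants do not increase on passing to a subdictionary. Hence the embeddings in (b) are hereditary, and the conditions in (c) are equivalent to their hereditary versions.

**DEFINITION 1.2.** $\mathcal D$ satisfies $\mathrm J(\tau,p)$ with constant $\Gamma$ if, for every finitely supported $a$ and every $m\ge1$, there is $b$ such that
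$$\operatorname{supp}b\subset\operatorname{supp}a,\qquad|\operatorname{supp}b|<m,\qquad\|T(a-b)\|\le\Gamma m^{1/p-1/\tau}\|a\|_\tau.\tag{1}$$

Since $\sigma_m$ is continuous, this is a restatement of the hereditary embedding $\mathcal K^\tau_\tau\hookrightarrow\mathcal A_\infty^{1/\tau-1/p}$. The entries of $b$ may be arbitrarily large.

**LEMMA 1.1.** *Let $\tau_0<\tau<p$, $\varepsilon\ge0$ and $\alpha=1/\tau-1/p-\varepsilon>0$. If $\mathcal K^\tau_q\hookrightarrow\mathcal A^\alpha_\infty$ hereditarily, then every subdictionary with $N$ elements satisfies $\mathrm J(\tau_0,p)$ with constant $CN^\varepsilon$. Here $C$ depends only on the exponents and the embedding constant.*

*Proof.* If $m>N$, take $b=a$. Otherwise put $l=\lceil m/2\rceil$ and obtain $a'$ from $a$ by deleting its $l-1$ largest entries. Then $(a')_k^*\le(k+l-1)^{-1/\tau_0}\|a\|_{\tau_0}$, so
$$\|a'\|_{\ell^\tau_q}\le Cm^{1/\tau-1/\tau_0}\|a\|_{\tau_0}.$$
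The embedding for the subdictionary indexed by $\operatorname{supp}a$ approximates $Ta'$ with fewer than $l$ terms and error at most $Cm^{-\alpha}\|a'\|_{\ell^\tau_q}$. After restoring the deleted entries we have at most $2l-2<m$ terms. □

### 1.3. Geometry of the space

Let $\epsilon_i$ be independent random signs. The space $X$ has **type** $r$ if $\mathbb E\|\sum\epsilon_ix_i\|\le C(\sum\|x_i\|^r)^{1/r}$ for all finite families, and **cotype** $s$ if $(\sum\|x_i\|^s)^{1/s}\le C\,\mathbb E\|\sum\epsilon_ix_i\|$. Nontrivial type means type $r$ for some $r>1$. Cotype will be used through the following property.

**DEFINITION 1.3.** $\mathcal D$ is **$p$-admissible** with constant $\Gamma$ if there are functionals $\phi_k$ on its span such that $\phi_k(g_k)=1$ and
$$\min_{\epsilon_k=\pm1}\Big\|\sum_{k\in V}\epsilon_k\phi_k\Big\|\le\Gamma|V|^{1/p'}\qquad\text{for every finite }V.\tag{2}$$

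Biorthogonality is not required.

**LEMMA 1.2.** *(a) If $X$ has cotype $p$ and nontrivial type, every dictionary in $X$ is $p$-admissible.*

*(b) If $X$ has cotype $s\ge p$, every dictionary with $N$ elements is $p$-admissible with constant $C(X,s)N^{1/p-1/s}\log(eN)$.*

*Proof.* Let $Y$ be the closed span of the dictionary and $K(Y)$ the norm of the Rademacher projection on $L^2(Y)$. If $Y$ has cotype $s$ with constant $C_s$, then $Y^*$ has type $s'$ with constant at most $CK(Y)C_s$. By theorems of Pisier, $K(Y)<\infty$ when $Y$ has nontrivial type, and $K(Y)\le C\log(1+\dim Y)$ always. See [Pis82] and [MS86, Chapters 9 and 14] for these facts. Apply the type inequality in $Y^*$ to norming functionals of the $g_k$. □

## 2. CHARACTERIZATION OF HILBERTIAN DICTIONARIES

Our main result is the following.

**THEOREM 2.1.** *Fix $1<\tau<p<\infty$ and $0<q\le\infty$. Assume that $X$ has cotype $p$, or that $\mathcal D$ is $p$-admissible. If $X$ has nontrivial type, the following are equivalent.*

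*(i) $\mathcal K^\tau_q\hookrightarrow\mathcal A_\infty^{1/\tau-1/p}$ hereditarily.*

*(ii) $\mathcal K^{\tau_1}_{q_1}\hookrightarrow\mathcal T_{q_1}^{1/\tau_1-1/p}$ hereditarily, for all $0<\tau_1<p$ and $0<q_1\le\infty$.*

*(iii) $\mathcal D$ is $\ell^p_1$-hilbertian.*

*Without the type assumption, (i) still implies $H(n)\le Cn^{1/p}\log^A(en)$, with $A=A(\tau,p)$.*

For the form of the equivalence given in [GN02], type is not needed.

**THEOREM 2.2.** *Fix $1<\tau<p<\infty$ and $0<q\le\infty$. Assume that $X$ has cotype $s$ for every $s>p$, or that $\mathcal D$ is $p$-admissible. Then the conditions of Theorem 1.1(c) hold if and only if, for this one pair $(\tau,q)$,*
$$\mathcal K^\tau_q\hookrightarrow\mathcal A^\alpha_\infty\ \text{ hereditarily, for every }0<\alpha<1/\tau-1/p.\tag{3}$$

*Remark 2.1.* The converse in [GN02] uses only the boundedness of $\mathcal K^\tau_1\to X$, so it extracts nothing from the rate. For unconditional bases, Garrigós, Hernández and de Natividade [GHN12] describe the Jackson embeddings exactly by the upper democracy function; see [BBG24] for more general bases. Unconditionality controls the coefficients of an approximant, and a redundant dictionary offers no such control. For $\tau\le1$, direct estimates hold under assumptions that are not of hilbertian kind [Pis81, DT96, RR22, LS24].

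Both theorems follow from a finite statement whose constant grows polynomially in the data.

**THEOREM 2.3.** *Let $1<\tau<p<\infty$ with $\tau\le2$. There is $A=A(\tau,p)$ with the following property. Let $\Gamma\ge3$ and $r=\Gamma/(\Gamma-1)$. Suppose that $\mathcal D$ has $N$ elements, satisfies $\mathrm J(\tau,p)$ with constant $\Gamma$, and is $p$-admissible with constant $\Gamma$. Suppose also that*
$$\mathbb E\Big\|\sum_{i=1}^N\epsilon_ix_i\Big\|\le\Gamma\Big(\sum_{i=1}^N\|x_i\|^r\Big)^{1/r}\qquad(x_1,\dots,x_N\in X).\tag{4}$$
*Then $H(n)\le\Gamma^An^{1/p}$ for all $n$.*

*Proof of Theorems 2.1 and 2.2.* Theorem 1.1(b) gives (iii)⇒(ii), and it shows that the conditions of Theorem 1.1(c) imply (3). The implication (ii)⇒(i) is immediate.

For the converses, fix $1<\tau_0<\min(\tau,2)$. We apply Theorem 2.3, with $\tau_0$, to an arbitrary subdictionary with $N$ elements. If $X$ has nontrivial type, (4) holds for all sufficiently large $\Gamma$, independently of $N$. In any space it holds once $\Gamma\ge\max(3,\log N)$, by Hölder's inequality and $N^{1/\Gamma}\le e$. Lemmas 1.1 and 1.2 therefore allow us to take

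- $\Gamma=C$ under (i), if $X$ has nontrivial type;
- $\Gamma=C\log(eN)$ under (i), without the type assumption;
- $\Gamma=C_\varepsilon N^\varepsilon$ under (3), for every $\varepsilon>0$.

Every signed sum of these $N$ atoms has norm at most $\Gamma^AN^{1/p}$. Since $A$ does not depend on $\varepsilon$, Theorem 1.1(a) concludes the proof. □

### 2.1. Reduction to a lower estimate

In this subsection and in Section 3 we work under the hypotheses of Theorem 2.3. We may assume that $\mathcal D$ spans $X$. The constants $C,A_1,A_2,A_3$ depend only on $\tau$ and $p$.

**PROPOSITION 2.1.** *Let $L\ge2$ and $m\ge400$ be integers. Every index set $I$ with $|I|\ge(\Gamma L)^{A_1}m$ has a subset $I_*$ with $|I_*|=Lm$ such that, for all $c$ supported in $I_*$,*
$$\sum_{k=1}^mc_k^*\le C\Gamma^3(\log L)^{2/p}\,m^{1/p'}\,\|Tc\|.\tag{5}$$

The loss in (5) is logarithmic in $L$ and independent of $m$. The proposition is proved in Section 3.

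*Proof of Theorem 2.3.* Let $\psi\in X^*$ with $\|\psi\|\le1$, and let $0<\delta\le1$. Put
$$I=\{k:\delta<|\psi(g_k)|\le2\delta\},\qquad m=400\lceil\delta^{-p'}\rceil .$$
Then $m^{1/p}\le m\delta$.

Consider any $I_*\subset I$ with $|I_*|=Lm$. Let $a$ be supported in $I_*$, with $a_k\psi(g_k)=|\psi(g_k)|$ there, and let $b$ be given by (1). Then $\|T(a-b)\|\le\Gamma L^{1/\tau}m^{1/p}$, so
$$Lm\delta\le\psi(Ta)\le2\delta\|b\|_1+\Gamma L^{1/\tau}m\delta .$$
Dividing by $m\delta$ gives
$$L\le2\|b\|_1/m+\Gamma L^{1/\tau}.\tag{6}$$

Suppose now that $|I|\ge(\Gamma L)^{A_1}m$, and take $I_*$ from Proposition 2.1. The sequence $a-b$ is supported in $I_*$, and $b$ has fewer than $m$ nonzero entries. Hence
$$\|b\|_1\le m+\sum_{k=1}^m(a-b)_k^*\le m+C\Gamma^4(\log L)^{2/p}L^{1/\tau}m .$$
By (6), $L\le C\Gamma^4(\log L)^{2/p}L^{1/\tau}$. Since $\tau>1$, this is false for $L=\lceil\Gamma^{A_2}\rceil$ with $A_2$ large. It follows that $|I|\le\Gamma^{A_3}\delta^{-p'}$.

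Summing over the levels $\delta,2\delta,4\delta,\dots$ gives
$$\#\{k:|\psi(g_k)|>\delta\}\le2\Gamma^{A_3}\delta^{-p'}.$$
So the $j$-th largest of the numbers $|\psi(g_k)|$ is at most $(2\Gamma^{A_3}/j)^{1/p'}$, and any $n$ of them have sum at most $p(2\Gamma^{A_3})^{1/p'}n^{1/p}$. Take the supremum over $\psi$. □

### 2.2. Approximants with bounded coefficients

If coefficient control is assumed, the selection step and all geometric hypotheses become unnecessary.

**PROPOSITION 2.2.** *Let $X$ be any Banach space and $1<\tau<p<\infty$. A dictionary is $\ell^p_1$-hilbertian if and only if, for some $\Gamma$, it satisfies (1) with the additional requirement $\|b\|_\tau\le\Gamma\|a\|_\tau$.*

*Proof.* If $\mathcal D$ is hilbertian, let $b$ consist of the $m-1$ largest entries of $a$. As in Lemma 1.1, $\|a-b\|_{\ell^p_1}\le Cm^{1/p-1/\tau}\|a\|_\tau$.

Conversely, the derivation of (6) used only (1). Now $\|b\|_1\le m^{1-1/\tau}\|b\|_\tau\le\Gamma L^{1/\tau}m$, so $L\le3\Gamma L^{1/\tau}$ whenever $|I|\ge Lm$. Thus $|I|\le C(\Gamma,\tau)\delta^{-p'}$, and we finish as above. □

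## 3. SELECTION OF A SUBDICTIONARY

We prove Proposition 2.1 by three successive selections. The first makes the matrix $(\phi_i(g_k))$ close to the identity in trace norm. The second excludes nearly flat sequences $c$ for which $Tc$ is small. The third passes from these to all sequences.

The statement is a relative of the restricted invertibility theorems of Bourgain and Tzafriri [BT87] and of Rudelson and Vershynin [RV06]. The comparison of singular values with entropy numbers is classical [Car81]. Random selection controlled by covering numbers is used for bounded orthonormal systems in [GMPT08]. The third step adapts Nikishin's exhaustion argument [Nik70].

### 3.1. Entropy estimates

Let $\varepsilon_j(F,Y)$ be the infimum of the radii for which $F$ can be covered by $2^j$ balls of $Y$. For an index set $I$, let $B^I_\tau$ be the unit ball of $\ell^\tau(I)$, and put $\Phi_Ix=(\phi_k(x))_{k\in I}$.

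**LEMMA 3.1.** *For $|I|=n$ and $1\le j\le n$,*
$$\varepsilon_j(TB^I_\tau,X)\le C\Gamma\Big(\frac{\log(en/j)}j\Big)^{1/\tau-1/p},\tag{7}$$
$$\varepsilon_j(\Phi_IB_X,\ell^\infty)\le C\Gamma\Big(\frac{\log^2(en/j)}j\Big)^{1/p}.\tag{8}$$

*Proof.* We use an inequality of Temlyakov [Tem13, Theorems 2.1 and 3.1]. Suppose that all $f$ in a compact set $F$ satisfy $\sigma_{m-1}(f)\le m^{-\alpha}$ for $1\le m\le n$, with respect to a system of $n$ vectors. Then $\varepsilon_j(F,X)\le C(\alpha)(\log(2n/j)/j)^\alpha$ for $j\le n$.

Together with (1), this gives (7). For complex scalars, apply it to the real system $\{g_k,ig_k\}$. Estimate (8) is proved in the appendix. □

### 3.2. A submatrix close to the identity

Let $G_I=(\phi_i(g_k))_{i,k\in I}$. This is the matrix of $\Phi_IT$ on $\ell^2(I)$, and its diagonal entries equal $1$. We write $\|\cdot\|_{S_1}$ and $\|\cdot\|_{S_2}$ for the trace and Hilbert–Schmidt norms.

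**LEMMA 3.2.** *Put $\gamma=(1-1/\tau)/4$. For $1\le n\le|I|$ there is $I_1\subset I$ with $|I_1|=n$ and*
$$\|G_{I_1}-\mathrm{Id}\|_{S_1}\le C\Gamma^2(n/|I|)^\gamma\,n .$$

*Proof.* Put $\nu=|I|$. Since $\tau\le2$, we have $B_2^I\subset\nu^{1/\tau-1/2}B^I_\tau$. Also $\|\cdot\|_2\le\nu^{1/2}\|\cdot\|_\infty$. Composing the coverings (7) and (8), we cover $G_IB_2^I$ by $4^j$ Euclidean balls of radius
$$C\Gamma^2(\nu/j)^{1/\tau}\log^3(e\nu/j).$$
The ellipsoid $G_IB_2^I$ contains a $j$-dimensional ball whose radius is the $j$-th singular value $\mu_j$ of $G_I$. Projecting onto its span and comparing volumes, we get
$$\mu_j\le C\Gamma^2(\nu/j)^\beta,\qquad\beta:=(1+1/\tau)/2<1 .$$

Let $\rho=n/\nu$. Split the singular value decomposition of $G_I$ into the terms with $j\le\sqrt\rho\,\nu$ and the rest, and delete the diagonal of each part. Deleting a diagonal at most doubles the trace norm and does not increase the Hilbert–Schmidt norm. We obtain $G_I-\mathrm{Id}=P+Q$, where $Q$ has zero diagonal and
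$$\|P\|_{S_1}\le C\Gamma^2\rho^{(1-\beta)/2}\nu,\qquad\|Q\|_{S_2}\le C\Gamma^2\rho^{-\beta/2}\sqrt\nu .$$

Choose $I_1$ uniformly among the $n$-subsets of $I$, and let $P_1,Q_1$ be the corresponding principal submatrices. For vectors $u,v$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,\|u1_{I_1}\|_2\|v1_{I_1}\|_2\le\rho\|u\|_2\|v\|_2 .$$
Applying this to the singular vectors of $P$ gives $\mathbb E\|P_1\|_{S_1}\le\rho\|P\|_{S_1}$.

Two distinct indices both lie in $I_1$ with probability at most $\rho^2$. Hence
$$\mathbb E\|Q_1\|_{S_1}\le\sqrt n\,\mathbb E\|Q_1\|_{S_2}\le\sqrt n\,\rho\,\|Q\|_{S_2}.$$
Both expectations are at most $C\Gamma^2\rho^{(1-\beta)/2}n$, and $(1-\beta)/2=\gamma$. □

### 3.3. Excluding flat sequences

Let $L$ and $m$ be as in Proposition 2.1. For a small $\theta=\theta(p)\le1/25$, to be fixed below, put
$$n=8Lm,\qquad d=\frac{\theta m}L,\qquad\Lambda=\frac{80L^2}\theta,\qquad t=\frac{\theta\,m^{1/p}}{\Gamma(\log L)^{2/p}} .$$
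The number $d$ need not be an integer.

**LEMMA 3.3.** *If $A_1$ is large enough and $|I|\ge(\Gamma L)^{A_1}m$, there is $I_2\subset I$ with $|I_2|\ge2Lm$ such that no $c$ supported in $I_2$ satisfies all three conditions*
$$\|Tc\|\le t,\qquad\#\{k:|c_k|\ge1\}\ge m/4,\qquad\#\{k:|c_k|>\Lambda\}\le d.\tag{9}$$

*Proof.* Put $\omega=\sqrt{m/n}/(100\Lambda)$. Then $\omega d/n$ is an absolute constant times $\theta^2L^{-9/2}$. For $A_1$ large, Lemma 3.2 therefore gives $I_1\subset I$ with $|I_1|=n$ such that $G:=G_{I_1}$ satisfies $\|G-\mathrm{Id}\|_{S_1}\le\omega d$. At most $d$ singular values of $G-\mathrm{Id}$ exceed $\omega$, so
$$G=\mathrm{Id}+R+W,\qquad\operatorname{rank}R\le d,\qquad\|W\|_{2\to2}\le\omega .$$

*Step 1: a small set of test vectors.* Apply (8) to $I_1$ with $j=\lfloor m/400\rfloor$. If $\theta$ is small, $\Phi_{I_1}(tB_X)$ is covered by at most $e^{m/400}$ balls of $\ell^\infty$ of radius $1/4$. Let $\mathcal Y$ be the set of their centers.

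For $Z\subset I_1$ with $|Z|\le d$, let $E_Z$ be spanned by the range of $R$ and the columns of $G$ indexed by $Z$. Its real dimension is at most $4d$. For each such $Z$ and each $y\in\mathcal Y$, choose a smallest Euclidean $(\sqrt m/100)$-net of
$$(y+E_Z)\cap3\Lambda\sqrt n\,B_2^{I_1}.$$
Let $\mathcal U$ be the union of these nets. There are at most $(en/d)^d$ sets $Z$, so the volumetric bound for nets gives
$$\log|\mathcal U|\le\frac m{400}+d\log\frac{en}d+4d\log\big(1+600\Lambda\sqrt{8L}\big)\le\frac m{400}+Cm\,\frac\theta L\log\frac L\theta .$$
We fix $\theta$ so small that this is at most $m/200$ for every $L\ge2$.

*Step 2: test vectors locate supports.* Let $c$ be supported in $I_1$ and satisfy (9). Let $Z=\{k:|c_k|>\Lambda\}$, and let $c'$ be $c$ with its entries on $Z$ set to zero. Then
$$Gc=c'+Wc'+z,\qquad z:=Rc'+G(c-c')\in E_Z,$$
and $\|Wc'\|_2\le\omega\Lambda\sqrt n=\sqrt m/100$. We also have $Gc=\Phi_{I_1}Tc=y+\zeta$, with $y\in\mathcal Y$ and $\|\zeta\|_\infty\le1/4$.

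Thus $y-z=c'+Wc'-\zeta$ has Euclidean norm at most $3\Lambda\sqrt n$, and so lies within $\sqrt m/100$ of some $u\in\mathcal U$. It follows that
$$c'-u=\zeta+w,\qquad\|w\|_2\le\sqrt m/50 .$$
Fewer than $m/100$ indices have $|w_k|\ge1/4$. At all other indices, $|c'_k-u_k|<1/2$. The set $S_u=\{k:|u_k|\ge1/2\}$ therefore satisfies
$$|S_u|\ge\frac m4-d-\frac m{100}\ge\frac m5,\qquad|S_u\setminus\operatorname{supp}c|\le\frac m{100}\le\frac{|S_u|}4.\tag{10}$$

*Step 3: a random half.* Keep each element of $I_1$ independently with probability $1/2$, and call the result $I_2$. For a fixed $S\subset I_1$, Hoeffding's inequality gives $\mathbb P(|S\setminus I_2|\le|S|/4)\le e^{-|S|/8}$. Likewise $\mathbb P(|I_2|\le n/4)\le e^{-n/8}$. Since
$$e^{m/200}e^{-m/40}+e^{-n/8}<1,$$
we can choose $I_2$ so that $|I_2|\ge n/4=2Lm$, and so that $|S_u\setminus I_2|>|S_u|/4$ for every $u\in\mathcal U$ with $|S_u|\ge m/5$. By (10), no $c$ satisfying (9) is supported in $I_2$. □

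### 3.4. From flat sequences to all sequences

*Proof of Proposition 2.1.* Take $I_2$ from Lemma 3.3 and put $\kappa=t/(16\Gamma)$. Call $S\subset I_2$ **bad** if $1\le|S|\le m$ and some $c$ supported in $I_2$ satisfies
$$|c_k|\ge1\ \ (k\in S),\qquad\#\{k:|c_k|>\lambda\}\le L|S|\lambda^{-r}\ \ (\lambda>0),\qquad\|Tc\|\le\kappa\Big(\frac{|S|}m\Big)^{1/r}.\tag{11}$$
Let $U$ be the union of a maximal family of disjoint bad sets. We claim that $|U|<m$.

Otherwise there are disjoint bad sets $S_i$ with $m\le M:=\sum|S_i|<2m$. Let $c^i$ be the corresponding sequences, and put $c=\sum\epsilon_ic^i$ with independent random signs. We examine the three conditions in (9).

First, (4) gives $\mathbb E\|Tc\|\le\Gamma\kappa(M/m)^{1/r}\le t/8$. So the first condition fails with probability at most $1/8$.

Second, if $k\in S_i$, then $|c_k|\ge1$ for at least one value of $\epsilon_i$, whatever the other signs are. The number of $k\in\bigcup S_i$ with $|c_k|\ge1$ is thus at most $M$ and has mean at least $M/2$. It is at least $M/4\ge m/4$ with probability at least $1/3$.

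Third, at most $LM\Lambda^{-r}$ indices $k$ have $|c^i_k|>\Lambda$ for some $i$. For the other indices we use Chebyshev's inequality and, since $r\le3/2$,
$$\sum_{k:\,|c_k^i|\le\Lambda}|c^i_k|^2\le\int_0^\Lambda2\lambda\,L|S_i|\lambda^{-r}\,d\lambda\le4L|S_i|\Lambda^{2-r}.$$
Altogether,
$$\mathbb E\,\#\{k:|c_k|>\Lambda\}\le5LM\Lambda^{-r}\le10Lm/\Lambda=d/8 .$$
So the third condition fails with probability at most $1/8$.

As $1/3>1/8+1/8$, some choice of signs satisfies (9). This contradicts Lemma 3.3 and proves the claim.

Choose $I_*\subset I_2\setminus U$ with $|I_*|=Lm$. By maximality, $I_*$ contains no bad set. Let $c\ne0$ be supported in $I_*$. Let $v$ maximize $v^{1/r}c_v^*$ over $1\le v\le m$, and normalize $c$ so that $c_v^*=1$. Then $k(c_k^*)^r\le v$ for $k\le m$, and
$$k(c_k^*)^r\le Lm(c_m^*)^r\le Lv\qquad(m<k\le Lm).$$
Hence the first two conditions in (11) hold when $S$ indexes the $v$ largest entries of $c$. The third must fail, so $\|Tc\|>\kappa(v/m)^{1/r}$. Since $r'=\Gamma$,
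$$\sum_{k=1}^mc_k^*\le v^{1/r}\sum_{k=1}^mk^{-1/r}\le\Gamma m\Big(\frac vm\Big)^{1/r}\le\frac{\Gamma m}\kappa\|Tc\|=\frac{16}\theta\,\Gamma^3(\log L)^{2/p}m^{1/p'}\|Tc\| .$$
This is (5). □

## 4. EXAMPLES

### 4.1. Dictionaries in $L^p$ and modulation spaces

For $1<s<\infty$, the space $L^s$ has nontrivial type and cotype $p=\max(s,2)$. With this $p$, Theorem 2.1 applies to every dictionary in $L^s$. Theorem 2.2 also applies in $L^1$, with $p=2$. Admissibility reaches exponents below $2$ as well.

**EXAMPLE 4.1** (wavelet systems). Let $1<p<\infty$, and let $g\in L^p(\mathbb R^d)$ be any function of norm one. For a dyadic cube $Q=2^{-j}(k+[0,1)^d)$, put $g_Q=2^{jd/p}g(2^j\cdot-k)$.

Choose a Schwartz function $\phi$ with $\int g\phi=1$ whose Fourier transform has compact support away from the origin. This is possible because such functions are dense in $L^{p'}$. Put $\phi_Q=2^{jd/p'}\phi(2^j\cdot-k)$, so that $\int g_Q\phi_Q=1$. The synthesis estimate for smooth molecules [FJ90, Theorem 3.5] gives
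$$\Big\|\sum_{Q\in V}\pm\phi_Q\Big\|_{p'}\le C\Big\|\Big(\sum_{Q\in V}|Q|^{-2/p'}1_Q\Big)^{1/2}\Big\|_{p'} .$$
At each point the inner sum is comparable to its largest term. So the square function is at most $C(\sum_{Q\in V}|Q|^{-1}1_Q)^{1/p'}$, whose norm is $C|V|^{1/p'}$. Thus $\{g_Q\}$ is $p$-admissible, and Theorem 2.1 applies with no smoothness or decay assumption on $g$.

**EXAMPLE 4.2** (Gabor systems). Let $\mathcal D$ be a lattice Gabor system in the modulation space $M_p$, $1<p<\infty$, with any window $g$ of norm one. Take a Schwartz window $\phi$ with $\langle g,\phi\rangle=1$. Its synthesis operator is bounded from $\ell^{p'}$ to $M_{p'}=M_p^*$ [Grö01, Theorem 12.2.4], so $\mathcal D$ is $p$-admissible. Since $M_p$ is isomorphic to $\ell^p$, Theorem 2.1 applies.

### 4.2. The role of heredity and of the restriction $\tau>1$

Let $e_0,e_1,\dots$ denote the unit vector basis.

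**EXAMPLE 4.3.** In $\ell^2$, the dictionary $\{(e_k+e_0)/\sqrt2\}_{k\ge1}$ satisfies $\mathrm J(1,2)$ by Maurey's inequality [Pis81], while $H(n)\ge n/\sqrt2$. So Theorems 2.1 and 2.2 fail for $\tau=1$.

**EXAMPLE 4.4.** In $\ell^p$, let $\mathcal D$ consist of the basis $\mathcal B=\{e_k\}_{k\ge0}$ and the normalizations of $e_k+\delta_ke_0$, $k\ge1$, where $\delta_k\ge0$. Let $\tau<p$, and suppose that $(\delta_k)\in\ell^{\eta'}$ for some $\eta>\max(1,\tau)$.

By Hölder's inequality, the coordinate sequence of $Ta$ has $\ell^\tau_q$ quasinorm at most $C\|a\|_{\ell^\tau_q}$. Hence
$$\mathcal K^\tau_q(\mathcal D)\hookrightarrow\mathcal K^\tau_q(\mathcal B)\hookrightarrow\mathcal T_q^{1/\tau-1/p}(\mathcal B)\hookrightarrow\mathcal T_q^{1/\tau-1/p}(\mathcal D).$$
On the other hand, $H(n)\ge c\sum_{k\le n}\delta_k$.

With $\delta_k=k^{-1/p'}\log(k+1)$, the embedding holds for all $\tau<p$ and all $q$, but $\mathcal D$ is not $\ell^p_1$-hilbertian. With $\delta_k=k^{-1/s'}$ and $1<\tau<s<p$, it holds for this $\tau$, but $H(n)\ge cn^{1/s}$. So heredity cannot be omitted from either theorem.

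### 4.3. The cotype threshold

Let $P_c(X)\in[2,\infty]$ be the infimum of the cotypes of $X$. The cotype hypothesis of Theorem 2.2 reads $p\ge P_c(X)$. It is exact in every infinite dimensional space, in the following sense.

**THEOREM 4.1.** *Let $X$ be infinite dimensional and $1<\tau<p<\infty$. Then $p\ge P_c(X)$ if and only if, for all $\Gamma,\varepsilon>0$, there is $C$ such that every finite dictionary in $X$ satisfying $\mathrm J(\tau,p)$ with constant $\Gamma$ has $H(n)\le Cn^{1/p+\varepsilon}$.*

*Proof.* If $p\ge P_c(X)$, the bound was obtained in the proof of Theorem 2.2.

Let $p<s:=P_c(X)$. By the Maurey–Pisier theorem [MP76], for every $N$ there are $x_0,\dots,x_N\in X$ with
$$\|c\|_s\le\Big\|\sum c_kx_k\Big\|\le2\|c\|_s$$
for real $c$. The upper bound holds with constant $4$ for complex $c$.

Put $\alpha=1/\tau-1/p$. Since $1/\tau'-1/s'<-\alpha$, we can choose $0<\varepsilon\le\alpha/2$ with
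$$\frac1{\tau'(1-\varepsilon/\alpha)}-\frac1{s'}\le-\alpha.\tag{12}$$
Let $u_k=x_k+N^{\varepsilon-1/p'}x_0$ for $1\le k\le N$. Then $1\le\|u_k\|\le4$, and the normalized dictionary has $H(N)\ge N^{1/p+\varepsilon}/4$. It remains to check (1) with a constant independent of $N$, and we may do so for the $u_k$.

Let $\|a\|_\tau=1$. Then $\|a\|_1\le N^{1/\tau'}$, so $\|\sum a_ku_k\|\le4(1+N^{\varepsilon-\alpha})\le8$. This settles approximation with no terms. Now let $1\le m<|\operatorname{supp}a|$, and let $a'$ be $a$ without its $m$ largest entries. Then $\|a'\|_s\le\|a'\|_p\le m^{-\alpha}$.

If $m\le N^{1-\varepsilon/\alpha}$, keep the $m$ largest entries. The error is at most $4(m^{-\alpha}+N^{\varepsilon-\alpha})\le8m^{-\alpha}$.

Otherwise, keep these entries and add $m^{-1}\sum a'_k$ to each of them. The $x_0$ component of the error then vanishes. By (12), the error is at most $4(m^{-\alpha}+N^{1/\tau'}m^{-1/s'})\le8m^{-\alpha}$. □

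## 5. CONCLUSION

In spaces of cotype $p$ and nontrivial type, the $\ell^p_1$-hilbertian property is necessary and sufficient for any one hereditary Jackson embedding with $1<\tau<p$ and rate $1/\tau-1/p$. One such estimate for best approximation therefore implies the estimates for thresholding at all $\tau<p$. The same holds for $p$-admissible dictionaries in any space of nontrivial type.

One case is not fully settled. In spaces of cotype $p$ with trivial type, such as $L^1$ with $p=2$, we obtain $H(n)\le Cn^{1/p}\log^A(en)$, and we do not know whether the logarithm can be removed.

## APPENDIX

### A.1. PROOF OF THE COVERING ESTIMATE (8)

The argument is a variant of that of Alon, Ben-David, Cesa-Bianchi and Haussler [ABCH97]; sharper bounds are given in [RV06]. Dividing the functionals by $\Gamma$, we assume (2) with $\Gamma=1$. In the complex case we cover the real and imaginary parts separately, so we may also assume that the scalars are real. Then $F:=\Phi_IB_X\subset[-1,1]^n$.

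Say that $V\subset I$ is **$t$-shattered** if there are levels $h_k$ such that, for every choice of signs, some $y\in F$ has $\epsilon_k(y_k-h_k)\ge t$ on $V$. Apply this to the signs attaining the minimum in (2) and to their opposites, and add the inequalities. We get $t|V|\le|V|^{1/p'}$, that is, $|V|\le t^{-p}$.

**LEMMA A.1.** *Let $1\le v\le n$ be an integer and $t=v^{-1/p}$. The part of $F$ in any cube of side $12t$ can be covered by $\exp(Cv\log^2(en/v))$ cubes of side $6t$.*

*Proof.* Divide each edge into six intervals of length $2t$. This assigns to each point $y$ of $F$ in the cube a code $\bar y\in\{1,\dots,6\}^n$. Call two codes **far** if they differ by at least $2$ in at least $v$ coordinates.

A family of codes **shatters** a pair $(V,h)$, with $h\in\{1,\dots,6\}^V$, if for every choice of signs some member has $\epsilon_k(\bar y_k-h_k)\ge1$ on $V$. In that case $V$ is $t$-shattered, with the midpoints of the intervals as levels, so $|V|\le v$. There are at most $M=(6en/v)^v$ pairs with $|V|\le v$.

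Put $D=\lceil30n/v\rceil$. We claim that a family of at least $D^i$ pairwise far codes shatters at least $2^i$ pairs. For $i=0$, use the empty pair.

For $i\ge1$, form at least $D^i/3$ disjoint couples of members. There are $10n$ triples $(k,l,l')$ with $k\in I$ and $1\le l\le l'-2\le4$. For at least $v$ of these triples, a given couple takes the values $l$ and $l'$ at coordinate $k$. So some triple is shared by at least $D^{i-1}$ couples.

By induction, the subfamilies with $\bar y_k=l$ and with $\bar y_k=l'$ each shatter at least $2^{i-1}$ pairs, none of which involves $k$. A pair shattered by both gives a further pair shattered by the whole family, on adjoining $k$ with level $l+1$. This proves the claim.

A maximal pairwise far family therefore has at most $D^{1+\log_2M}$ members. Every code is within $1$ of some member outside a set of fewer than $v$ coordinates. Specifying the member, this set, and the values of the code on it locates $y$ in a cube of side $6t$. The number of choices is at most $MD^{1+\log_2M}$. □

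Apply the lemma successively with $v=1,2,4,\dots$. This is legitimate because $6v^{-1/p}\le12(2v)^{-1/p}$. For each power of two $v\le n$, we obtain a covering of $F$ by $\exp(Cv\log^2(en/v))$ cubes of side $6v^{-1/p}$.

Given $1\le j\le n$, put $x=\eta j/\log^2(en/j)$, where $\eta>0$ is a small absolute constant. If $x<1$, the single cube $[-1,1]^n$ gives (8). Otherwise take the largest power of two $v\le x$. Then
$$v\log^2(en/v)\le C\eta\log^2(e/\eta)\,j .$$
For small $\eta$ the covering has at most $2^j$ cubes, of side at most $12x^{-1/p}$. This proves (8). □
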